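# A short proof of uniform single-copy tomography for fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to learn a fermionic Gaussian state at the optimal single-copy rate? Zhang proved that $\tilde O(m^3/\varepsilon^2)$ adaptively measured copies suffice for every even Gaussian state on $m$ modes, and Rubin obtained the rate without logarithms. We give a short, self-contained proof. For all $m\ge1$ and $0<\varepsilon\le1$, fewer than $2\times10^6\,m^3/\varepsilon^2$ copies give trace-norm error at most $\varepsilon$ with probability at least $2/3$, whatever the covariance spectrum. The protocol repeats one step: measure in the modes of the current estimate, then make a weighted least-squares fit. An elementary matrix inequality shows that each step halves a bound on the root-mean-square Frobenius error of the square root of the covariance. Only second moments are used, and pure modes need no separate treatment. The result counts copies and treats classical computation as exact.

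## 1 Introduction

A fermionic Gaussian state on $m$ modes is specified by a $2m\times2m$ covariance matrix $R$, whose entries are easy to measure. Tomography is harder than estimating those entries to a common precision, because the state is much more sensitive to $R$ near the eigenvalues $0$ and $1$. A learner has to be most accurate in directions that it does not know in advance.

Bittel, Mele, Eisert and Leone learned general Gaussian states from $\tilde O(m^4/\varepsilon^2)$ separately measured copies [1, Theorem 5]. Collective measurements need only $\Theta(m^2/\varepsilon^2)$ copies [2]. Rubin showed that single-copy protocols need $\Omega(m^3/\varepsilon^2)$ copies at small error and conjectured a matching upper bound up to logarithms [3].

Two proofs of that conjecture precede this paper. Zhang [4] first learns $R$ in relative matrix order, using the matrix Bernstein inequality and a sequence of feasibility problems. A second phase attenuates the input, projects in a quantum Fisher metric, and integrates the Gaussian Fisher information along a path. Rubin [5, Theorem 2.2] obtains $O(m^3/\varepsilon^2)$ for $m\ge17$. He combines a single-scale analysis with a relative-error bootstrap on a doubly exponential schedule [5, Sections 7–9 and Appendices B–D].

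We show that relative control of the covariance can be skipped. It is enough to follow one number, the mean square of $\|\sqrt S-\sqrt R\|_F$, where $S$ is the current estimate. This number bounds the state error, and it also bounds the noise of the next weighted fit. Lemma 3 says that a fit with slightly wrong weights still reduces it. The theorem then follows by one induction. There is no concentration inequality, union bound, Fisher-information formula, attenuation channel or separate final phase.

The rate and several ingredients are due to others. Measuring correlations along matchings appears in [1, 6]. Occupation-sensitive variances in an estimated mode basis are used in [4, 5], and we take the weighted projection and the geometric schedule from [4]. Successive refinement of an eigenbasis is also familiar from adaptive tomography in infidelity [7, 8]. The comparison of Gaussian states through square roots of covariances goes back to Powers and Størmer [9] and Araki [10]. Quantitative versions are given by Holevo [11] and by Kera, van Luijk, Stottmeister and Wilming [12, Proposition 2], and we prove the version we need as Lemma 4. Our contribution is Lemma 3, which we have not seen elsewhere, and the induction built on it.

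## 2 Model and result

We use the conventions of [4]. For fermionic annihilation operators $a_1,\dots,a_m$, put $d=2m$ and

$$
x=(a_1,\dots,a_m,a_1^\dagger,\dots,a_m^\dagger),\qquad R_{uv}=\operatorname{Tr}(\rho\,x_u^\dagger x_v).
$$

The covariance $R$ of any state belongs to the compact convex set of *physical covariances*

$$
\mathcal C=\{R:\ 0\le R\le I,\ \ J\bar RJ=I-R\},\qquad J=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.
$$

Two textbook facts about Gaussian states will be used [10, 13].

- Each $R\in\mathcal C$ is the covariance of exactly one even state obeying Wick's rule. This is the Gaussian state $\rho_R$.
- A Bogoliubov change of modes conjugates all covariances by one unitary and preserves $\mathcal C$. Each $R\in\mathcal C$ is diagonal in suitable modes, called its *canonical modes*. If $R$ is a projection, they can be chosen so that $\rho_R$ is their vacuum.

A single-copy protocol measures each copy separately. It may choose measurements using earlier outcomes, but it keeps no quantum memory. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms.

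**Theorem 1.** *Let $m\ge1$ and $0<\varepsilon\le1$. There is an adaptive single-copy protocol that, given copies of any even $m$-mode Gaussian state $\rho_R$, outputs a physical covariance $\tilde R$ with*

$$
\Pr\big(\|\rho_R-\rho_{\tilde R}\|_1\le\varepsilon\big)\ge\frac23 .
$$

*It always uses fewer than $2\times10^6\,m^3/\varepsilon^2$ copies, and it needs no ancillas.*

This implies [4, Theorem 1], whose copy bound has the additional term $O\big(m^3\varepsilon^{-1}\log(24m\lceil\log_2(8m/\varepsilon)\rceil)\big)$. By [3, Theorem 1.1], the order $m^3/\varepsilon^2$ is optimal for $\varepsilon\le1/1800$.

## 3 An occupation-sensitive covariance estimate

The measurement is essentially that of [4, Section 3.1]. We need only the variance of each entry.

**Lemma 2.** *Fix a system of modes and an integer $n\ge1$. Let $R$ be the covariance of an even state in these modes. Separate measurements of $8mn$ copies give a Hermitian matrix $\hat R$ such that*

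$$
\mathbb E\,|\hat R_{uv}-R_{uv}|^2\le\frac{R_{uu}+R_{vv}}{2n}\qquad\text{for all }u,v. \tag{1}
$$

*Proof.* Write $Z=x_u^\dagger x_v=X_{uv}+iY_{uv}$ with $X_{uv},Y_{uv}$ Hermitian. Since $x_ux_u^\dagger\le I$ and $x_vx_v^\dagger\le I$,

$$
2(X_{uv}^2+Y_{uv}^2)=Z^\dagger Z+ZZ^\dagger\le x_v^\dagger x_v+x_u^\dagger x_u .
$$

Averaging $n$ outcomes of $X_{uv}$ and $n$ outcomes of $Y_{uv}$ therefore gives an unbiased estimate $\hat R_{uv}$ satisfying (1).

To share copies between entries, consider the pairs $(u,v)=(j+sm,\ l+s'm)$ with $1\le j\le l\le m$ and $s,s'\in\{0,1\}$. Sort them into $4m$ classes by the value of $(j+l \bmod m,\ s,\ s')$. Distinct pairs in one class involve disjoint sets of modes $\{j,l\}$, so their quadratic observables commute. For each class, measure all the $X_{uv}$ jointly on $n$ copies and all the $Y_{uv}$ jointly on $n$ more.

Fill in the remaining entries by conjugate symmetry. The result is Hermitian also when $j=l$, because $Z$ is then Hermitian or zero. $\square$

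## 4 From weighted covariance error to state error

Let $G$ be a positive definite matrix with eigenvalues $g_u$. In an orthonormal eigenbasis of $G$, define

$$
\|X\|_G^2=\sum_{u,v}\frac{|X_{uv}|^2}{(g_u+g_v)^2}.
$$

Equivalently, $\|X\|_G=\|Y\|_F$ where $GY+YG=X$, so this is a Hilbert norm that does not depend on the basis chosen. Entrywise Cauchy–Schwarz gives

$$
|\operatorname{Tr}(XT)|\le\|X\|_G\,\|GT+TG\|_F . \tag{2}
$$

For $G=(A+B)/2$, the norm $\|A^2-B^2\|_G$ is exactly $\|A-B\|_F$. The next lemma bounds the cost of using any other $G$.

**Lemma 3.** *For matrices $A,B\ge0$ and $G>0$,*

$$
\|A-B\|_F^2\le2\,\|A^2-B^2\|_G\,\big(\|A-B\|_F+\|G-B\|_F\big).
$$

*Proof.* By continuity we may assume $A,B>0$. Put $M=(A+B)/2$ and $\Delta=A-B$, so that $A^2-B^2=M\Delta+\Delta M$. Let $T$ be the Hermitian solution of

$$
MT+TM=\Delta ;
$$

in an eigenbasis of $M$ it is $T_{uv}=\Delta_{uv}/(M_{uu}+M_{vv})$.

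If $Tw=\lambda w$ with $w\neq0$, then $\lambda\,w^\dagger(A+B)w=w^\dagger(A-B)w$. Positivity of $A$ and $B$ forces $|\lambda|\le1$, so $\|T\|_{\rm op}\le1$. Cyclicity of the trace and (2) give

$$
\|\Delta\|_F^2=\operatorname{Tr}\big[(A^2-B^2)T\big]\le\|A^2-B^2\|_G\,\|GT+TG\|_F .
$$

Finally, $GT+TG=\Delta+(G-M)T+T(G-M)$ and $G-M=G-B-\Delta/2$. Hence

$$
\|GT+TG\|_F\le\|\Delta\|_F+2\|G-M\|_F\le2\|\Delta\|_F+2\|G-B\|_F . \qquad\square
$$

The error of the square root controls the error of the state. The proof uses the standard Gaussian purification [9, 10].

**Lemma 4.** *For $R,S\in\mathcal C$,*

$$
\|\rho_R-\rho_S\|_1^2\le8\,\|\sqrt R-\sqrt S\|_F^2 .
$$

*Proof.* Put $W=\sqrt R\sqrt{I-R}$ and

$$
V_R=\begin{pmatrix}\sqrt R\\ i\sqrt{I-R}\end{pmatrix},\qquad
P_R=V_RV_R^\dagger=\begin{pmatrix}R&-iW\\ iW&I-R\end{pmatrix}.
$$

Since $V_R^\dagger V_R=I$, the matrix $P_R$ is a projection. The antilinear map $X\mapsto J\bar XJ$ exchanges $\sqrt R$ with $\sqrt{I-R}$ and fixes $W$. Applied to each block, it sends $P_R$ to $I-P_R$. Thus $P_R$ is the covariance of a pure Gaussian state $\psi_R$ on two sets of $m$ modes. By Wick's rule, its marginal on the first set is $\rho_R$. The same map shows that $\|V_R-V_S\|_F^2=2\|\sqrt R-\sqrt S\|_F^2$.

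Choose modes whose vacuum is $\psi_R$, and let $N$ be their total number operator. Then $N\ge I-|\psi_R\rangle\langle\psi_R|$. In these modes $P_R=\operatorname{diag}(0,I)$, so $\langle\psi_S|N|\psi_S\rangle=\operatorname{Tr}[(I-P_R)P_S]$. Using $(I-P_R)V_R=0$, we obtain

$$
1-|\langle\psi_R|\psi_S\rangle|^2\le\operatorname{Tr}[(I-P_R)P_S]=\|(I-P_R)(V_S-V_R)\|_F^2\le2\|\sqrt R-\sqrt S\|_F^2 .
$$

The squared trace-norm distance between the two pure states is four times the left side, and a partial trace cannot increase it. $\square$

## 5 The complete protocol

Set $S_0=I/2$ and $K=\lceil\log_4(48m/\varepsilon^2)\rceil$. For $k=0,\dots,K-1$, do the following.

1. Apply Lemma 2 to fresh copies in the canonical modes of $S_k$, with $n_k=3200\,m\,4^k$. Call the result $\hat R_k$.
2. Put $G_k=\sqrt{S_k}+2^{-k}I$. Let $S_{k+1}$ be the point of $\mathcal C$ nearest to $\hat R_k$ in the norm $\|\cdot\|_{G_k}$.

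Output $\tilde R=S_K$. The nearest point exists and is unique because $\mathcal C$ is compact and convex. There are finitely many outcome histories, and we fix a choice of canonical modes for each.

*Proof of Theorem 1.* Define

$$
h_k=\|\sqrt{S_k}-\sqrt R\|_F,\qquad H_k=(\mathbb E\,h_k^2)^{1/2},\qquad r_k=2^{-k}\sqrt d .
$$

We show by induction that

$$
H_k\le r_k . \tag{3}
$$

This holds for $k=0$ because $\sqrt R$ has its eigenvalues in $[0,1]$. Assume it for some $k<K$.

We first bound the weighted noise $e=\|\hat R_k-R\|_{G_k}$. Condition on the earlier rounds and work in the canonical modes of $S_k$, where $G_k=\operatorname{diag}(g_u)$. By (1),

$$
\mathbb E[e^2\mid\text{earlier rounds}]\le\frac1{2n_k}\sum_{u,v}\Big(\frac{R_{uu}}{g_u^2}+\frac{R_{vv}}{g_v^2}\Big)=\frac d{n_k}\,\|G_k^{-1}\sqrt R\|_F^2 .
$$

Write $\sqrt R=\sqrt{S_k}+(\sqrt R-\sqrt{S_k})$. Since $\|G_k^{-1}\sqrt{S_k}\|_{\rm op}\le1$ and $\|G_k^{-1}\|_{\rm op}\le2^k$, we have $\|G_k^{-1}\sqrt R\|_F\le\sqrt d+2^kh_k$. By (3), the root mean square of this bound is at most $2\sqrt d$. Therefore

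$$
\mathbb E\,e^2\le\frac{4d^2}{n_k}=\Big(\frac{r_k}{20}\Big)^2. \tag{4}
$$

Projection onto a closed convex set in a Hilbert norm does not increase the distance to a point of that set, so $\|S_{k+1}-R\|_{G_k}\le e$. Also $\|G_k-\sqrt R\|_F\le h_k+r_k$. Lemma 3 with $A=\sqrt{S_{k+1}}$ and $B=\sqrt R$ now gives, for every outcome,

$$
h_{k+1}^2\le2e\,(h_{k+1}+h_k+r_k).
$$

Take expectations and apply the Cauchy–Schwarz and Minkowski inequalities. With (3) and (4), this yields

$$
H_{k+1}^2\le\frac{r_k}{10}\,(H_{k+1}+2r_k),
\qquad\text{that is,}\qquad
(2H_{k+1}-r_k)(5H_{k+1}+2r_k)\le0 .
$$

Hence $H_{k+1}\le r_k/2=r_{k+1}$, completing the induction.

By Lemma 4 and the choice of $K$,

$$
\mathbb E\,\|\rho_R-\rho_{\tilde R}\|_1^2\le8r_K^2=16m\,4^{-K}\le\varepsilon^2/3 .
$$

Markov's inequality gives the stated success probability. Since $4^K<192m/\varepsilon^2$, the number of copies is

$$
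\sum_{k=0}^{K-1}8m\,n_k<\frac{25600}{3}\,m^2\,4^K<1638400\,\frac{m^3}{\varepsilon^2}. \qquad\square
$$

## 6 Inputs that are not Gaussian

The argument also recovers [4, Corollary 5], with the copy bound of Theorem 1. For an even state $\rho$ with covariance $R$, write $\mathcal G(\rho)=\rho_R$.

**Corollary 5.** *On any even input $\rho$, the protocol's output satisfies $\|\rho_{\tilde R}-\mathcal G(\rho)\|_1\le\varepsilon$ with probability at least $2/3$. If the relative entropy $D(\rho\|\mathcal G(\rho))$, in natural units, is at most $\kappa$, then $\|\rho_{\tilde R}-\rho\|_1\le\varepsilon+\sqrt{2\kappa}$ on the same event.*

*Proof.* The input enters the proof of (3) only through Lemma 2, which does not assume Gaussianity. Lemma 4 is then applied to $\rho_R=\mathcal G(\rho)$ and $\rho_{\tilde R}$ as before. For the second statement, add the Pinsker bound $\|\rho-\mathcal G(\rho)\|_1\le\sqrt{2\kappa}$. $\square$

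## 7 Scope and implementation

Every setting in Lemma 2 can be carried out by reading occupations after a Bogoliubov change of modes. Indeed, when $u$ and $v$ belong to different modes, $2X_{uv}$ is the difference of the occupations of $(x_u\pm x_v)/\sqrt2$. Replacing $x_v$ by $-ix_v$ gives $2Y_{uv}$. The protocol has $O(\log(2m/\varepsilon))$ rounds, each with at most $8m$ settings and one convex quadratic minimization.

As in [4], diagonalizations and minimizations are taken to be exact, and we prove no finite-precision running-time bound. The constant has not been optimized. The proof does not produce the matrix-order estimate of [4, Lemma 2], which may be useful for other purposes. It also leaves open whether adaptivity is necessary.

## AI contributions

An AI model developed the proofs and wrote this manuscript. The arguments have not undergone numerical testing, formal verification or external review.
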